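\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\ut}{\tilde{u}}

\begin{document}

\title{Information and exchangeability:\\
Optimal rates in the finite de Finetti theorem\\
for R\'enyi divergences of order at least one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We review the known information-theoretic forms of the finite de Finetti
theorem, and then prove one that holds in R\'enyi divergence of every order
$1\le\alpha\le\infty$. For $n$ exchangeable random variables on an alphabet of
size $m$, we find the worst-case divergence between the law of the first $k$
and a mixture of product laws, up to absolute constants, for all $m\geq2$ and
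$2\le k\le n$. For $k\le n/2$ the rate is
$\min\{\alpha mk^2/n^2,\,mk/n,\,k^2/n\}$. It is achieved by mixing with the
law of the empirical measure, and no other choice improves it. When
$\alpha\max\{k,m\}=o(n)$, the worst case is asymptotic to
$\max\{\alpha,2\}(m-1)k(k-1)/(4n^2)$. Thus Stam's relative entropy bound
remains asymptotically valid up to order two, and fails beyond it. When
$k=o(n)$ and $\alpha\max\{k,m\}/n\to\infty$, the worst case under the best
mixing measure is asymptotic to $(\min\{k,m\}-1)k/(2n)$. The main tool is a
second moment estimate for exponential tilts of sampling without replacement.
\end{abstract}

\section{Entropy, divergence and exchangeability}

De Finetti's theorem~\cite{definetti} represents every infinite exchangeable
sequence on a finite alphabet as a mixture of independent and identically
distributed (i.i.d.) sequences. A finite exchangeable vector
$X_1^n=(X_1,\ldots,X_n)$ need not have such a representation, but its short
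segments nearly do. Suppose the $X_i$ take values in an alphabet $A$ of size
$m$, and write $P_k$ for the law of $X_1^k$. For a probability measure $\nu$
on the simplex of probability mass functions on $A$, let
\[
M_{\nu,k}=\int Q^k\,d\nu(Q).
\]
In 1980, Diaconis and Freedman~\cite{DF} proved that $P_k$ is within total
variation distance $mk/n$ of $M_{\mu,k}$, where $\mu$ is the law of the
\emph{type}, or empirical measure, of $X_1^n$. Much of the later work asks for
the same conclusion in a stronger sense. We describe that work in this section,
and we state and prove our results in Section~\ref{s:main}. All logarithms are
natural.

\smallskip\noindent
{\bf Relative entropy. }
Gavalakis and Kontoyiannis gave information-theoretic proofs of bounds on the
relative entropy $D(P_k\|M_{\mu,k})$, first for binary variables~\cite{GK21}
and then, by the method of types, for every finite alphabet~\cite{GK22}. The
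main theorem of~\cite{GK22} is our starting point. It applies when
$k\le(n/100)^{1/3}$, and for fixed $k$ and $m$ its bound is
$O(n^{-1/4}\log n)$. Berta, Gavalakis and Kontoyiannis~\cite{BGK} obtained the
bound $\frac{k(k-1)}{2(n-k+1)}\log m$ with a different mixing measure. Johnson,
Gavalakis and Kontoyiannis~\cite{JGK} then observed that a 1978 sampling
inequality of Stam~\cite{stam} gives
\begin{equation}\label{eq:stam}
D(P_k\|M_{\mu,k})\le\Sigma:=\frac{(m-1)k(k-1)}{2(n-1)(n-k+1)},
\end{equation}
which has the optimal rate $k^2/n^2$. Stam's inequality was refined by
Harremo\"es and Mat\'u\v{s}~\cite{HM} and in~\cite{JGK}; see~\cite{GJK} for a
survey.

\smallskip\noindent
{\bf R\'enyi divergence. }
Relative entropy controls the mean of the log-likelihood ratio. Its
exponential moments, which govern the probabilities of rare events, are
measured by the R\'enyi divergences~\cite{renyi},
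\[
D_\alpha(P\|M)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha M(x)^{1-\alpha},
\qquad1<\alpha<\infty.
\]
Their limits at the endpoints are $D_1=D$ and
$D_\infty(P\|M)=\log\max_xP(x)/M(x)$, and $D_2=\log(1+\chi^2)$. The divergence
$D_\alpha(P\|M)$ is nondecreasing in $\alpha$ and jointly quasi-convex in
$(P,M)$; see~\cite{vEH}. So a de Finetti bound of any order $\alpha>1$ implies
the same bound in relative entropy.

Above order one, most of what is known concerns $\alpha=\infty$. Song, Attiah
and Yu~\cite{SAY}, adapting an argument of Freedman~\cite{freedman}, showed that
\begin{equation}\label{eq:say}
D_\infty(P_k\|M_{\mu,k})\le\log\frac{n^k}{(n)_k},
\qquad(n)_k:=n(n-1)\cdots(n-k+1);
\end{equation}
see also~\cite{GJK}. In 2026, as the classical case of a quantum theorem, Ye,
Bergh and Datta~\cite{YBD} proved that for some mixing measure $\nu$,
\begin{equation}\label{eq:ybd}
(1-mk/n)\,P_k\le M_{\nu,k}.
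\end{equation}
A pointwise comparison of sampling with and without replacement is also behind
the proof in~\cite{DF}. For $\alpha=2$, Han and Niles-Weed~\cite{HNW} obtained
the rate $k^2/n^2$ for exchangeable sequences observed through a channel, with
constants that depend on the channel.

The inequalities~\eqref{eq:say} and~\eqref{eq:ybd} bound every $D_\alpha$, but
at the rates $k^2/n$ and $mk/n$. When $k$ and $m$ are small compared with $n$,
both are far larger than the rate $mk^2/n^2$ in~\eqref{eq:stam}. Our purpose is
to find the correct rate at every order in between.

\section{A finite de Finetti theorem in R\'enyi divergence}\label{s:main}

Throughout, $m=|A|\ge2$ and $2\le k\le n$. With $\Sigma$ as
in~\eqref{eq:stam}, we also define
\[
\Lambda:=\sum_{j=1}^{k-1}\log\Big(1+\frac{\min\{j,m-1\}}{n-j}\Big),
\qquad
\tau:=\frac{\alpha\max\{k,m\}}{n}.
\]

\begin{theorem}[Finite de Finetti theorem]\label{t:upper}
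Let $X_1^n$ be exchangeable with values in $A$, and let $\mu$ be the law of its
type. For every $1\le\alpha<\infty$,
\begin{equation}\label{eq:main}
D_\alpha(P_k\|M_{\mu,k})\le\Sigma\cdot
\min\Big\{\frac{\max\{\alpha,2\}}2\Big(\frac n{n-k+1}\Big)^{2(\alpha-1)},\;
3\alpha\Big\}.
\end{equation}
Moreover, $D_\alpha(P_k\|M_{\mu,k})\le\Lambda$ for every $1\le\alpha\le\infty$.
\end{theorem}

To describe how tight this is, consider the worst-case errors
\[
\epsilon_\alpha:=\sup D_\alpha(P_k\|M_{\mu,k}),\qquad
\epsilon^*_\alpha:=\sup\,\inf_\nu D_\alpha(P_k\|M_{\nu,k}),
\]
where the suprema are over all exchangeable laws on $A^n$. In the second one,
the mixing measure may depend on the law, on $k$ and on $\alpha$.

\begin{theorem}[Optimal rate]\label{t:rate}
There is an absolute constant $c>0$ such that, for all $m\ge2$, $2\le k\le n$
and $1\le\alpha\le\infty$,
\[
c\min\{1,\tau\}\Lambda\le\epsilon^*_\alpha\le\epsilon_\alpha
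\le6\min\{1,\tau\}\Lambda.
\]
\end{theorem}

In the next two statements $n\to\infty$, the other parameters may depend on
$n$, and $\sim$ means that the ratio of the two sides tends to one.

\begin{theorem}[Optimal constants]\label{t:const}
Let $1\le\alpha\le\infty$.
\begin{enumerate}
\item[(a)] If $\tau\to0$, then
$\displaystyle\epsilon_\alpha\sim\epsilon^*_\alpha\sim
\frac{\max\{\alpha,2\}}4\cdot\frac{(m-1)k(k-1)}{n^2}$.
\item[(b)] If $\tau\to\infty$ and $k=o(n)$, then
$\displaystyle\epsilon^*_\alpha\sim\frac{(\min\{k,m\}-1)\,k}{2n}$.
\end{enumerate}
\end{theorem}

For a fixed alphabet and the mixing measure $\mu$, the transition between these
two regimes is described by a one-dimensional problem, involving only the
binomial and Poisson laws.

\begin{theorem}[Binomial--Poisson formula]\label{t:poisson}
Suppose that $m$ is fixed, $k\to\infty$, $\limsup k/n<1$, and
$1<\alpha\le\infty$ with $\liminf\alpha>1$. Then
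\[
\epsilon_\alpha\sim(m-1)\,\sup_{r\in\{1,2,\ldots\}}
D_\alpha\big(\Bin(r,k/n)\,\big\|\,\Po(rk/n)\big).
\]
\end{theorem}

\noindent
We make a few comments on these statements.
\begin{enumerate}
\item
Theorem~\ref{t:upper} uses the same mixing measure as the theorem
in~\cite{GK22}, with no restriction on $k$. At $\alpha=1$, \eqref{eq:main} is
the known bound~\eqref{eq:stam}; what is new is its extension to $\alpha>1$.
For $k=o(n)$ it shows that $D_2$ already obeys Stam's bound, up to a factor
$1+o(1)$ that does not depend on $m$. By Theorem~\ref{t:const}(a), this is
false for every fixed order above two, whichever mixing measure is used.
\item
For $k\le n/2$, Theorem~\ref{t:rate} and~\eqref{eq:Lsize} below show that both
worst-case errors are within absolute constant factors of
\[
\min\Big\{\frac{\alpha mk^2}{n^2},\,\frac{mk}n,\,\frac{k^2}n\Big\}.
\]
So when $\tau$ is small, any uniform bound on $D_\alpha$ that passes through
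$D_\infty$ is too large by a factor of order at least $1/\tau$.
\item
Clearly $\Lambda\le\log(n^k/(n)_k)$. Also, since
$1+\frac{m-1}{n-j}\le(1+\frac1{n-j})^{m-1}$,
\begin{equation}\label{eq:Lw}
\Lambda\le(m-1)\log\frac n{n-k+1}.
\end{equation}
Hence Theorem~\ref{t:upper} contains~\eqref{eq:say} and~\eqref{eq:ybd}. For
$k=o(n)$, Theorem~\ref{t:const}(b) lowers the leading term $mk/n$
in~\eqref{eq:ybd} to its optimal value, which is less than half as large;
Lemma~\ref{l:better} gives an explicit version. This requires a new mixing
measure. Indeed, for fixed $m$, $k\to\infty$ and $k=o(n)$, the bound
\eqref{eq:Lw} and the term $r=1$ in Theorem~\ref{t:poisson} give
$\epsilon_\infty\sim(m-1)k/n\sim2\epsilon^*_\infty$.
\item
A bound that is linear in $\alpha$ transfers large deviations estimates from
i.i.d.\ mixtures to exchangeable vectors. For every $E\subset A^k$,
\[
\sqrt{-\log P_k(E)}\ge\sqrt{-\log M_{\mu,k}(E)}-\sqrt{3\Sigma}.
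\]
The deduction is standard; compare~\cite{BS}. If $M_{\mu,k}(E)=e^{-t}$ with
$t\ge3\Sigma$, then H\"older's inequality and~\eqref{eq:main} give
$-\log P_k(E)\ge(1-1/\alpha)(t-3\alpha\Sigma)$, and we take
$\alpha=\sqrt{t/(3\Sigma)}$.
\item
Outside the regimes of Theorems~\ref{t:const} and~\ref{t:poisson} we claim only
the rate. In particular, we do not determine the leading constant of
$\epsilon^*_\alpha$ in general when $\tau$ is of order one.
\end{enumerate}

\noindent
{\sc Heuristic explanation of the rate. }
The following steps are only motivation, and they are not used in the proofs.

\emph{Step 1}: Given its type $Q$, the vector $X_1^n$ is a sequence of draws
without replacement from an urn with $nQ(a)$ balls of each colour $a$. So we
need to understand the likelihood ratio $L$ between $k$ draws without
replacement and $k$ draws with replacement.

\emph{Step 2}: If every colour is plentiful, then $\log L$ is close to
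$\frac1n\sum_{i<j}\big(1-\mathbb{I}_{\{X_i=X_j\}}/Q(X_i)\big)$. Under $Q^k$
this sum has variance $(m-1)\binom k2/n^2$, and a second-order expansion
suggests that $D_\alpha$ is $\alpha/2$ times this variance.

\emph{Step 3}: If instead $m-1$ colours have one ball each, then none of them
can be drawn twice. Excluding these repetitions costs about
$(m-1)\binom k2/n^2$ at any fixed order. The two kinds of urn therefore change
places at $\alpha=2$.

\emph{Step 4}: The linear growth in Step~2 must stop when it reaches the size
of $\max\log L$, which happens when $\tau$ is of order one.

\medskip

The difficulty lies in Step~2, since a variance does not control exponential
moments, least of all uniformly in $m$. In the proof we add one draw at a time,
as Stam~\cite{stam} did for $\alpha=1$. Each increment is then an expectation
under a tilted law, and we show that tilting increases the relevant second
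moment by a factor that does not depend on the alphabet.

\subsection{Proof of the upper bounds}

Write $d=m-1$ and $\beta=\alpha-1$. Fix an urn of $n$ balls with type $Q$, and
let $q_a=Q(a)$ and $\ell_a=nq_a$. Sums and products over $a$ run over the
colours with $\ell_a\ge1$. Let $H_j$ be the law of the first $j$ draws without
replacement, let $S_j(a)$ be the number of times $a$ appears among the first
$j$ letters, and put
\begin{equation}\label{eq:L}
L_j=\frac{H_j}{Q^j}=\frac{n^j}{(n)_j}\prod_a
\frac{(\ell_a)_{S_j(a)}}{\ell_a^{S_j(a)}}.
\end{equation}
Conditioning on the type gives $P_k=\int H_k\,d\mu(Q)$. Since each $H_n$ is
itself exchangeable, quasi-convexity yields
\begin{equation}\label{eq:reduce}
\epsilon_\alpha=\max_QD_\alpha(H_k\|Q^k).
\end{equation}
After $j<n$ draws, the next one equals $a$ with probability $q_ay_j(a)$, where
\[
y_j(a)=\frac{\ell_a-S_j(a)}{(n-j)q_a}=1+u_j(a),\qquad
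u_j(a)=\frac{jq_a-S_j(a)}{(n-j)q_a}.
\]
On the support of $H_j$ we have $0\le y_j(a)\le n/(n-j)$ and
$\sum_aq_au_j(a)=0$. Also $L_1=1$ and $L_{j+1}=L_j\,y_j(X_{j+1})$.

We begin with the pointwise bound.

\begin{lemma}\label{l:max}
For every urn, $L_k\le e^\Lambda$.
\end{lemma}

\begin{proof}
Take a string of length $j+1$ in the support of $H_{j+1}$, with counts $s_a$,
and choose $a$ to minimise $(\ell_a-s_a+1)/q_a$. This ratio is at most $n$
exactly when $s_a\ge1$. So the minimum is at most $n$, and the minimising
letter occurs in the string. The minimum is also at most the $Q$-average of the
ratios, which is $\sum_a(\ell_a-s_a+1)\le n-j+d$. As $L_{j+1}$ is symmetric, we
may move the letter $a$ to the end, and we obtain
\[
\max L_{j+1}\le\frac{\min\{n,\,n-j+d\}}{n-j}\,\max L_j .
\]
Multiplying over $1\le j<k$ gives the result.
\end{proof}

Now let $1<\alpha<\infty$, and define the tilted laws
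\[
R_j=\frac{H_jL_j^\beta}{Z_j},\qquad
Z_j=\sum_xH_j(x)L_j(x)^\beta=e^{\beta D_\alpha(H_j\|Q^j)}.
\]
The following estimate is the main step.

\begin{lemma}\label{l:tilt}
For $1\le j<n$,
\[
\E_{R_j}\sum_aq_au_j(a)^2\le
\Big(\frac n{n-j}\Big)^\beta\frac{dj}{(n-1)(n-j)}.
\]
\end{lemma}

\begin{proof}
All expectations are under $R_j$, which is exchangeable. Let
$\gamma=(n/(n-j))^\beta$, $T_a=S_{j-1}(a)$, $y=y_{j-1}$, and
\[
p(a)=q_ay(a)=\frac{nq_a-T_a}{n-j+1}.
\]
The conditional law of $X_j$ given $X_1^{j-1}$ is
\[
\pi(a)=\frac{p(a)y(a)^\beta}{\sum_{a'}p(a')y(a')^\beta}.
\]
The denominator equals $\sum_{a'}q_{a'}y(a')^\alpha$, which is at least one by
Jensen's inequality. Hence $\pi\le\gamma p$. Taking expectations, the
one-dimensional marginal $\bar\pi$ of $R_j$ satisfies
\[
\bar\pi(a)\le\gamma\,\frac{nq_a-(j-1)\bar\pi(a)}{n-j+1}.
\]
If $\bar\pi(a)\ge q_a$, the right side is at most $\gamma q_a$. So
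$\bar\pi(a)\le\gamma q_a$ for all $a$. Since $\bar\pi(a)\le q_a$ for at least
one colour,
\begin{equation}\label{eq:sigma}
\sigma:=\sum_a\frac{\bar\pi(a)}{q_a}\le1+d\gamma.
\end{equation}

For $j\ge2$, let $\kappa=\sum_aR_j(X_1=X_2=a)/q_a$. The weight $y(a)^\beta$ is
a decreasing function of $T_a/q_a$, and it is the same function for every $a$.
These two quantities are therefore nonpositively correlated under $p$, by
Chebyshev's association inequality. That is,
\[
\sum_a\pi(a)\frac{T_a}{q_a}\le\sum_ap(a)\frac{T_a}{q_a}
=\frac{n(j-1)-\sum_aT_a^2/q_a}{n-j+1}.
\]
By exchangeability, the left side has expectation $(j-1)\kappa$, and
$\E\sum_aT_a^2/q_a=(j-1)[\sigma+(j-2)\kappa]$. It follows that
$(n-1)\kappa\le n-\sigma$, or equivalently
$\kappa-1\le-(\sigma-1)/(n-1)$. Consequently,
\begin{align*}
(n-j)^2\,\E\sum_aq_au_j(a)^2&=\E\sum_a\frac{S_j(a)^2}{q_a}-j^2\\
&=j\big[\sigma-1+(j-1)(\kappa-1)\big]\le j(\sigma-1)\frac{n-j}{n-1}.
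\end{align*}
This also holds for $j=1$, when the term containing $\kappa$ is absent. Now
apply~\eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By~\eqref{eq:reduce} it suffices to treat an urn, and Lemma~\ref{l:max} gives
the bound $\Lambda$. Let $1<\alpha<\infty$. For $-1\le u\le j/(n-j)$, Taylor's
formula gives
\[
(1+u)^\alpha-1-\alpha u
=\alpha\beta u^2\int_0^1(1-t)(1+tu)^{\alpha-2}\,dt
\le\beta\,\frac{\max\{\alpha,2\}}2\Big(\frac n{n-j}\Big)^\beta u^2.
\]
Here we used $1+tu\ge1-t$ if $\alpha\le2$, and $1+tu\le n/(n-j)$ if
$\alpha\ge2$. Together with Lemma~\ref{l:tilt}, this shows that
\[
\frac{Z_{j+1}}{Z_j}=\E_{R_j}\sum_aq_a\big(1+u_j(a)\big)^\alpha
\le1+\beta\,\frac{\max\{\alpha,2\}}2\Big(\frac n{n-j}\Big)^{2\beta}
\frac{dj}{(n-1)(n-j)}.
\]
Take logarithms, sum over $1\le j<k$, and use $Z_1=1$ and $n-j\ge n-k+1$. This
proves the first bound in~\eqref{eq:main}. The case $\alpha=1$ follows on
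letting $\alpha\downarrow1$.

For the second bound, let $\omega=\log\frac n{n-k+1}$. The inequality
$\log t\le t^{1/2}-t^{-1/2}$ for $t\ge1$ gives $d\omega^2\le2\Sigma$. If
$\alpha\omega\ge2/3$, then~\eqref{eq:Lw} yields
$\Lambda\le d\omega\le\frac32\alpha d\omega^2\le3\alpha\Sigma$. If
$\alpha\omega<2/3$, then the first entry of the minimum in~\eqref{eq:main} is
at most $e^{2/3}$ for $\alpha\le2$, and at most $\alpha e^{4/3}/2$ for
$\alpha\ge2$. Both are less than $3\alpha$.
\end{proof}

Next we construct a mixing measure that does better at large orders. We use
Stirling's formula in the following form~\cite{robbins}: for integers
$0\le s<r$,
\begin{equation}\label{eq:stirling}
\log(r)_s=\big(r+\tfrac12\big)\log r-\big(r-s+\tfrac12\big)\log(r-s)-s-\eta,
\qquad0\le\eta\le\frac s{12r(r-s)}.
\end{equation}

\begin{lemma}\label{l:better}
If $k<n$ and $z=k/(n-k)$, then $\epsilon^*_\infty\le\frac12dz(1+3z)$.
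\end{lemma}

\begin{proof}
Let $\theta=k/n$, so that $1+z=1/(1-\theta)$. For an integer $\ell\ge1$, set
\[
t=\lfloor\theta\ell\rfloor,\qquad w=\ell-t\ge1,\qquad\delta=\theta\ell-t,
\qquad g(\ell)=\log\frac{(\ell)_t}{w^t}+z\delta.
\]
Given an urn, write $t_a,w_a,\delta_a$ for these values at $\ell=\ell_a$. Let
$V=\sum_aw_a=n-k+\sum_a\delta_a$ and $Q'(a)=w_a/V$. The sequence
$s\mapsto(\ell)_s/w^s$ is maximal at $s=t$, and
$k\log V\le k\log(n-k)+z\sum_a\delta_a$. Therefore
\begin{equation}\label{eq:g}
\log\frac{H_k}{(Q')^k}\le\sum_a\log\frac{(\ell_a)_{t_a}}{w_a^{t_a}}
+\log\frac{V^k}{(n)_k}\le\sum_ag(\ell_a)-g(n).
\end{equation}
Put $\rho=(1+z)\delta/\ell$. Then $w=(1-\theta)\ell(1+\rho)$, $0\le\rho\le z$
and $\ell\rho\le1+z$. By~\eqref{eq:stirling},
\[
g(\ell)=\ell\big(\log(1+z)-\theta\big)+\tfrac12\log(1+z)
+\Big[\ell\rho-\big(\ell+\tfrac12\big)\log(1+\rho)\Big]-\eta.
\]
Since $\rho-\log(1+\rho)\le\frac\rho2\log(1+\rho)$, the square bracket is at
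most $\frac12(\ell\rho-1)\log(1+\rho)\le z^2/2$. For $\ell=n$ the bracket
vanishes and $\eta\le z/(12n)\le z^2/12$. The terms linear in $\ell$ cancel
in~\eqref{eq:g}, so its right side is at most
\[
\frac{dz}2+\frac{mz^2}2+\frac{z^2}{12}\le\frac{dz}2(1+3z).
\]
Finally, integrate the resulting pointwise bound on $H_k$ against $\mu$, and
take $\nu$ to be the image of $\mu$ under the map $Q\mapsto Q'$.
\end{proof}

\subsection{Proof of optimality}

Note that $\epsilon^*_\alpha$ is nondecreasing in $\alpha$. It is also
nonincreasing in $n$, because an initial segment of an exchangeable vector is
exchangeable.

The next lemma removes the mixing measure from the problem. For the urn whose
balls all have different colours, its first assertion is due to Song, Attiah
and Yu~\cite{SAY}, and a total variation analogue appears in~\cite{DF}. The
second assertion rests on the usual variational lower bound for R\'enyi
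divergence~\cite{vEH}.

\begin{lemma}\label{l:mix}
For every urn and every $\nu$, we have $D(H_k\|M_{\nu,k})\ge D(H_k\|Q^k)$.
Further, let $\Ht$ be the law of $k$ draws without replacement from an urn of
the same type $Q$ that contains $N$ balls, where $k\le N\le n$. Then, for
$1<\alpha<\infty$,
\begin{equation}\label{eq:test}
\beta D_\alpha(H_k\|M_{\nu,k})\ge\alpha\,\E_{\Ht}\log L_k-D(\Ht\|Q^k).
\end{equation}
\end{lemma}

\begin{proof}
Given a probability mass function $Q'$, label each of the $N$ balls with the
number $Q'(a)/q_a$, where $a$ is its colour. Then $\E_{\Ht}[(Q')^k/Q^k]$ is the
$k$th elementary symmetric mean of the labels. By Maclaurin's
inequality~\cite{HLP}, it is at most the $k$th power of their arithmetic mean,
and hence at most one. Integrating against $\nu$ and using Jensen's inequality,
\[
\E_{\Ht}\log\frac{M_{\nu,k}}{Q^k}\le0.
\]
For $N=n$ this is the first assertion. For the second, Jensen's inequality gives
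\[
\beta D_\alpha(H_k\|M_{\nu,k})
\ge\E_{\Ht}\log\frac{H_k^\alpha}{\Ht\,M_{\nu,k}^\beta}
=\alpha\,\E_{\Ht}\log L_k-D(\Ht\|Q^k)
-\beta\,\E_{\Ht}\log\frac{M_{\nu,k}}{Q^k}.\qedhere
\]
\end{proof}

We collect some facts needed to evaluate these bounds. For $u\ge-1$, let
\[
\phi(u)=(1+u)\log(1+u)-u=u^2\psi(u),\qquad
\psi(u)=\int_0^1\frac{1-t}{1+tu}\,dt.
\]
The function $\psi$ is convex and decreasing, with $\psi(-1)=1$ and
$\psi(0)=1/2$. For $u\ge0$, Chebyshev's integral inequality gives
$u\psi(u)\ge\frac12\log(1+u)$. By the chain rule,
\begin{equation}\label{eq:chain}
D(H_k\|Q^k)=\sum_{j=1}^{k-1}\E_{H_j}\sum_aq_a\phi(u_j(a)).
\end{equation}
Under $H_j$, the count $S=S_j(a)$ is hypergeometric with mean $jq_a$, and
(see~\cite{JGK})
\begin{equation}\label{eq:mom}
\operatorname{Var}S=jq_a(1-q_a)\frac{n-j}{n-1},\qquad
\E(S-jq_a)^3=\frac{n-2j}{n-2}\,(1-2q_a)\operatorname{Var}S.
\end{equation}
When $n=2$ and $j=1$, the last fraction is read as zero. From now on, let
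$K=\max\{k,m\}$.

\begin{lemma}\label{l:one}
With $d'=\min\{m,n\}-1$, we have
\[
\epsilon^*_1\ge\frac{d'k(k-1)}{2n^2}\qquad\text{and}\qquad
\epsilon^*_1\ge\frac18\min\Big\{1,\frac Kn\Big\}\Lambda.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:mix}, $\epsilon_1^*$ is at least~\eqref{eq:chain} for any urn.
First take $d'$ colours with one ball each, and one further colour for the
remaining balls. Each single ball is among the first $j$ draws with probability
$j/n$, and then $\phi(u_j(a))=\phi(-1)=1$. So the $j$th term
of~\eqref{eq:chain} is at least $d'j/n^2$, which gives the first bound.

Now take $m'=d'+1$ colours in numbers as equal as possible, so that
$q_a\ge1/(2m')$. By~\eqref{eq:mom},
\[
v:=\E\sum_aq_au_j(a)^2=\frac{d'j}{(n-1)(n-j)},\qquad
\E\sum_aq_au_j(a)^3=\frac{2j-n}{n-2}\cdot\frac{j\,\Gamma}{(n-1)(n-j)^2},
\]
where $\Gamma=\sum_a(1-q_a)(q_a^{-1}-2)$. On the one hand,
$\Gamma=\sum_aq_a^{-1}-3m'+2\ge(m'-1)(m'-2)\ge0$. On the other hand,
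$q_a^{-1}-2\le2d'$, so $\Gamma\le2(d')^2$. Since
$\frac{2j-n}{n-2}\le\frac j{n-1}$, the third moment above is at most $2v^2$.

Apply Jensen's inequality to $\psi$, with the probability weights
$H_j\,q_au_j(a)^2/v$. It shows that the $j$th term of~\eqref{eq:chain} is at
least
\[
v\,\psi(2v)\ge\frac14\log(1+v)
\ge\frac{\max\{j,d'\}}{4(n-1)}\log\Big(1+\frac{\min\{j,d\}}{n-j}\Big).
\]
The last step uses concavity of the logarithm and
$\min\{j,d'\}=\min\{j,d\}$. Both factors on the right are nondecreasing in $j$.
By Chebyshev's sum inequality, the sum over $j$ is at least
$\max\{k/2,d'\}\Lambda/(4(n-1))$, and the second bound follows.
\end{proof}

For larger orders we use~\eqref{eq:test} with a test urn that is about $\alpha$
times smaller than the original.

\begin{lemma}\label{l:small}
There are absolute constants $C,\tau_0>0$ such that, if $\alpha\ge2$ and
$\tau\le\tau_0$, then
\[
\epsilon^*_\alpha\ge(1-C\tau)\frac{\alpha dk(k-1)}{4n^2}.
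\]
\end{lemma}

\begin{proof}
The constants implied by $O(\cdot)$ are absolute. Rounding $n$ up to a multiple
of $m$ changes it by a factor $1+O(\tau)$, so we may assume that $m$ divides
$n$. Let $Q$ be uniform on $A$, and let $N$ be the least multiple of $m$ with
$N\ge n/\alpha$. Then $K/N\le\tau$ and $N=(1+O(\tau))n/\alpha$, and $k<N<n$ if
$\tau_0$ is small.

Fix $1\le j<k$, and let $\ut(a)$ be defined like $u_j(a)$, with $N$ in place of
$n$. Then $u_j(a)=c_j\ut(a)$, and by~\eqref{eq:mom},
\[
c_j=\frac{N-j}{n-j}=\frac{1+O(\tau)}\alpha,\qquad
\tilde v_j:=\E_{\Ht}\sum_aq_a\ut(a)^2=\frac{dj}{(N-1)(N-j)}
=(1+O(\tau))\frac{\alpha^2dj}{n^2}.
\]
By the chain rule, the right side of~\eqref{eq:test} is the sum over $j$ of
\begin{equation}\label{eq:term}
\E_{\Ht}\sum_aq_a\Big[\alpha\big(1+\ut(a)\big)\log\big(1+u_j(a)\big)
-\phi(\ut(a))\Big].
\end{equation}
Abbreviate $u=u_j(a)$ and $\ut=\ut(a)$. If $u\ge0$, then $\log(1+u)\ge u-u^2/2$
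and $1+\ut\le N/(N-j)$. If $u<0$, then $\log(1+u)\ge u-u^2/(2(1+u))$ and
$0\le1+\ut<1+u$. In both cases,
\[
(1+\ut)\log(1+u)\ge(1+\ut)u-\frac N{2(N-j)}\,u^2.
\]
So the first part of~\eqref{eq:term} is at least
\[
\alpha\tilde v_j\Big(c_j-\frac{Nc_j^2}{2(N-j)}\Big)
=\tilde v_j\Big(1-\frac1{2\alpha}+O(\tau)\Big).
\]
For the second part, write $S=S_j(a)$ and note that $\ut\ge-mS/N\ge-1$. As
$\psi$ is convex and decreasing, $\phi(\ut)\le\frac12\ut^2(1+mS/N)$.
By~\eqref{eq:mom}, $\E[(S-j/m)^2S]\le(1+j/m)\operatorname{Var}S$. Hence
\[
\E_{\Ht}\sum_aq_a\phi(\ut(a))\le\frac{\tilde v_j}2\Big(1+\frac{m+j}N\Big)
=\tilde v_j\Big(\frac12+O(\tau)\Big).
\]
Because $\beta/\alpha\ge1/2$, we conclude that~\eqref{eq:term} is at least
$(1-O(\tau))\,\beta\alpha dj/(2n^2)$. Sum over $j$ and divide by $\beta$.
\end{proof}

When $\tau$ is large, we choose a test urn for which $L_k$ is constant on the
support of $\Ht$. Let $b=\min\{k,m\}-1$.

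\begin{lemma}\label{l:large}
If $\tau\to\infty$ and $k=o(n)$, then $\epsilon^*_\alpha\ge(1-o(1))\,bk/(2n)$.
\end{lemma}

\begin{proof}
Replacing $\alpha$ by $\min\{\alpha,n^2\}$, we may assume that it is finite.
For $m\ge n$ the claim follows from the first bound of Lemma~\ref{l:one}. So
assume $m<n$, in which case $\alpha\ge\tau\to\infty$. We will use the fact that
$a_s=s!/s^s$ satisfies $a_{s+1}\ge a_s/e$.

Suppose first that $m\le k$. Round $n$ up to a multiple of $k$, and put
$\theta=k/n$. Let the test urn have $N=k$ balls: $d$ colours with one ball
each, and one colour with $k-d$ balls. Then $D(\Ht\|Q^k)=\log(a_{k-d}/a_k)\le d$.
By~\eqref{eq:L}, on the support of $\Ht$,
\[
\log L_k=U(k)-U(k-d),\qquad U(s):=\sum_{i=0}^{s-1}F(i/s),\qquad
F(t):=-\log(1-\theta t).
\]
As $F(0)=0$, $F'\ge\theta$ and $\frac{i+1}{s+1}\ge\frac is$,
\[
U(s+1)-U(s)\ge\theta\sum_{i=0}^{s-1}\Big(\frac{i+1}{s+1}-\frac is\Big)
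=\frac\theta2.
\]
Thus~\eqref{eq:test} gives $\epsilon^*_\alpha\ge d(\theta/2-1/\beta)$. This
suffices, since $\beta\theta\to\infty$.

Suppose next that $k<m<n$, and let
$N=\max\{k,\min\{m,\lceil n/\sqrt\alpha\rceil\}\}$. Then $k\le N\le m$,
$N=o(n)$ and $\beta N/n\to\infty$. Round $n$ up to a multiple of $N$, and let
the test urn have $N$ balls of different colours. On the support of $\Ht$ we
have $\log L_k=\log(n^k/(n)_k)\ge\binom k2/n$. By convexity,
\[
D(\Ht\|Q^k)=-\sum_{j<k}\log\Big(1-\frac jN\Big)
\le-\frac kN\sum_{j<k}\log\Big(1-\frac jk\Big)
=\frac kN\log\frac1{a_k}\le\frac{k(k-1)}N.
\]
Now~\eqref{eq:test} gives
$\epsilon^*_\alpha\ge\binom k2\big(\frac1n-\frac2{\beta N}\big)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
For $1\le j<k$ we have $bj/(k-1)\le\min\{j,d\}\le b$. Also
$\log(1+\frac t{n-j})\ge t/n$ for $0\le t\le j$. Hence
\begin{equation}\label{eq:Lsize}
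\frac{bk}{2n}\le\Lambda\le\frac{2bk}n\qquad\text{for }k\le n/2.
\end{equation}
Note also that $d(k-1)=b(K-1)$.

If $\tau\ge1/2$, the upper bound follows from $\epsilon_\alpha\le\Lambda$. If
$\tau<1/2$, then $k<n/2$, and
$\epsilon_\alpha\le3\alpha\Sigma\le3\alpha dk(k-1)/n^2\le3\tau bk/n\le6\tau\Lambda$.

For the lower bound, decrease $\tau_0$ so that $\tau_0\le1$ and
$C\tau_0\le1/2$. If $\alpha\le2$ or $K/n\ge\tau_0/2$, then
$\min\{1,K/n\}\ge\frac{\tau_0}2\min\{1,\tau\}$, and Lemma~\ref{l:one} suffices.
Otherwise $k<n/2$, and we apply Lemma~\ref{l:small} at the order
$\alpha'=\min\{\alpha,\tau_0n/K\}\ge2$. With~\eqref{eq:Lsize}, it gives
\[
\epsilon^*_\alpha\ge\frac{\alpha'b(K-1)k}{8n^2}
\ge\frac{\min\{\tau,\tau_0\}}{32}\,\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:const}]
In~(a), the upper bound is~\eqref{eq:main}, since $(n/(n-k+1))^{2\beta}\to1$.
The lower bound is Lemma~\ref{l:one} for $\alpha\le2$ and Lemma~\ref{l:small}
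for $\alpha\ge2$. In~(b), the lower bound is Lemma~\ref{l:large}. The upper
bound is Lemma~\ref{l:better} for $m\le k$, and it is
$\Lambda\le\binom k2/(n-k+1)$ for $m>k$.
\end{proof}

\subsection{Proof of the binomial--Poisson formula}

We show that all the colours but the most frequent one make asymptotically
additive contributions. For relative entropy and a fixed sampling fraction, the
limit for urns in which every colour has a positive proportion was found
in~\cite{HM}, and the limit for the urn with counts $(1,n-1)$ in~\cite{JGK}.

Let $\theta=k/n$, $J_\alpha(r)=D_\alpha(\Bin(r,\theta)\|\Po(r\theta))$ and
$G_\alpha=\sup_rJ_\alpha(r)$. Write $f_r(s)$ for the logarithm of the ratio of
the $\Bin(r,\theta)$ and $\Po(r\theta)$ probabilities of $s$, with
$f_r(s)=-\infty$ for $s>r$. The counts under $H_k$ are independent binomials
conditioned on their sum, and the counts under $Q^k$ are independent Poisson
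variables conditioned on their sum. Therefore
\begin{equation}\label{eq:factor}
\log L_k=\sum_af_{\ell_a}(S_k(a))-f_n(k).
\end{equation}
For fixed $r$ and $\theta$, consider $\theta N$ draws from the urn with counts
$(r,N-r)$, and let $N\to\infty$ along multiples of $n$. The count of the first
colour tends to $\Bin(r,\theta)$ without replacement and to $\Po(r\theta)$ with
replacement. Only $r+1$ values of the count contribute to the divergence, so it
tends to $J_\alpha(r)$. Theorem~\ref{t:upper} and~\eqref{eq:Lw} then give, for
finite $\alpha$,
\begin{equation}\label{eq:Gup}
G_\alpha\le\frac{\max\{\alpha,2\}}4\,\frac{\theta^2}{(1-\theta)^{2\beta+1}},
\qquad G_\infty\le\log\frac1{1-\theta}.
\end{equation}

\begin{lemma}\label{l:limit}
Suppose that $\theta\to\theta_0\in[0,1)$ and
$\lambda:=r\theta\to\lambda_0\in[0,\infty]$, and let $Y\sim\Po(\lambda)$. Then
$f_r(Y)/\theta$ converges in law to a variable $W$ with values in
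$[-\infty,\infty)$, whose law depends only on $\theta_0$ and $\lambda_0$. If
$\lambda_0>0$, then $J_\infty(r)/\theta\to\operatorname{ess\,sup}W$. For any
$\lambda_0$, if $\alpha\theta\to x\in(\theta_0,\infty)$, then
\begin{equation}\label{eq:Jlim}
\frac{J_\alpha(r)}\theta\to\frac{\log\E e^{xW}}{x-\theta_0}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s<r$, formula~\eqref{eq:stirling} gives
\[
f_r(s)=-(r-\lambda)\,\phi\Big(\frac{\lambda-s}{r-\lambda}\Big)
-\frac12\log\Big(1-\frac sr\Big)-\eta.
\]
If $\lambda_0=\infty$, it follows that, uniformly over integers
$s=\lambda+\xi\sqrt\lambda$ with $\xi$ bounded,
\begin{equation}\label{eq:gauss}
\frac{f_r(s)}\theta=\zeta-\frac{\xi^2}{2(1-\theta_0)}+o(1),\qquad
\zeta:=\lim\frac1{2\theta}\log\frac1{1-\theta}.
\end{equation}
So $W=\zeta-\xi^2/(2(1-\theta_0))$, with $\xi$ standard normal.

If $\lambda_0<\infty$, it is enough to check that $f_r(s)/\theta$ converges for
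each $s$ in the support of $\Po(\lambda_0)$. When $\theta_0>0$ this is clear,
as $r$ is eventually constant. When $\theta_0=0<\lambda_0$, the formula above
gives
\begin{equation}\label{eq:charlier}
\frac{f_r(s)}\theta\to\frac{s-(s-\lambda_0)^2}{2\lambda_0}.
\end{equation}
When $\lambda_0=0$, we have $f_r(0)/\theta=O(\lambda)\to0$.

Since $f_r(s+1)-f_r(s)=\log\frac{r-s}{r-\lambda}$, the maximum $J_\infty(r)$ of
$f_r$ is attained at $s=\lceil\lambda\rceil$. Together with the limits just
found, this proves the assertion about $J_\infty$. Finally, $f_r/\theta$ is
bounded above by~\eqref{eq:Gup}, so
$e^{\beta J_\alpha(r)}=\E e^{\alpha f_r(Y)}\to\E e^{xW}$, which
gives~\eqref{eq:Jlim}.
\end{proof}

We have $J_1(1)=\phi(-\theta)\ge\theta^2/2$. Letting $r\to\infty$
in~\eqref{eq:Jlim}, with $\theta$ and $1<\alpha<\infty$ fixed, gives a second
lower bound, so that
\begin{equation}\label{eq:Glow}
G_\alpha\ge\max\Big\{\frac{\theta^2}2,\;
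\frac12\log\frac1{1-\theta}-\frac{\log(1+\beta\theta)}{2\beta}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:poisson}]
It suffices to show that every subsequence has a further subsequence along
which $\epsilon_\alpha\sim dG_\alpha$. So assume that
$\theta\to\theta_0\in[0,1)$ and $\alpha\theta\to x\in[0,\infty]$. If $x>0$,
then $x>\theta_0$ because $\liminf\alpha>1$. In that case $G_\alpha/\theta$ is
bounded away from zero by~\eqref{eq:Glow}, and we need only show that
\begin{equation}\label{eq:goal}
\epsilon_\alpha=dG_\alpha+o(\theta).
\end{equation}

\emph{Case $x=0$.} Here~\eqref{eq:Gup} and~\eqref{eq:Glow} give
$G_\alpha\sim\max\{\alpha,2\}\theta^2/4$. As $k\to\infty$, the claim follows
from Theorem~\ref{t:const}(a).

\emph{Case $0<x<\infty$.} Take any sequence of urns. Along a subsequence, the
set of colours and a most frequent colour $a^*$ are fixed, each $q_a$
converges, and each $\lambda_a=kq_a$ converges in $[0,\infty]$. Call $a$
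\emph{common} if $\lambda_a\to\infty$, and let $h$ be the number of common
colours. The colour $a^*$ is common, since $\lambda_{a^*}\ge k/m$.

Under $Q^k$, the counts of the colours that are not common converge to
independent Poisson variables. Given these counts, the common counts are
multinomial with $k-O(1)$ trials and probabilities $q_a(1+O(1/k))$. By the
Lindeberg central limit theorem, the variables
$\xi_a=(S_k(a)-\lambda_a)/\sqrt{\lambda_a}$, for common $a$, are conditionally
asymptotically normal with mean zero and covariances
$\lim(\mathbb{I}_{\{a=a'\}}-\sqrt{q_aq_{a'}})$. This matrix is a projection of
rank $h-1$. Hence $\sum_a\xi_a^2$ tends to a chi-squared variable with $h-1$
degrees of freedom, independent of the Poisson limits. Also
$f_n(k)/\theta\to\zeta$ by~\eqref{eq:gauss}.

It now follows from~\eqref{eq:factor} and the proof of Lemma~\ref{l:limit} that
$\theta^{-1}\log L_k$ converges in law to $\sum_{a\ne a^*}W_a$. Here the $W_a$
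are independent, and $W_a$ is the limit in that lemma for $r=\ell_a$. By
Lemma~\ref{l:max} and~\eqref{eq:Lw}, $L_k^\alpha$ is uniformly bounded. So
$\E_{Q^k}L_k^\alpha\to\prod_{a\ne a^*}\E e^{xW_a}$, and~\eqref{eq:Jlim} yields
\[
D_\alpha(H_k\|Q^k)=\sum_{a\ne a^*}J_\alpha(\ell_a)+o(\theta).
\]
By~\eqref{eq:reduce}, this proves $\epsilon_\alpha\le dG_\alpha+o(\theta)$.

Conversely, choose $r$ with $J_\alpha(r)=G_\alpha-o(\theta)$, and pass to a
subsequence on which $r\theta\to\lambda_0$. Replacing $r$ by
$\min\{r,\lfloor n/m\rfloor\}$ does not change $\lambda_0$, and so it does not
change the limit~\eqref{eq:Jlim}. The urn with counts $(r,\ldots,r,n-dr)$ then
gives $\epsilon_\alpha\ge dG_\alpha-o(\theta)$, which proves~\eqref{eq:goal}.

\emph{Case $x=\infty$.} For any sequence of urns, Lemma~\ref{l:limit} gives
$J_\infty(\ell_{a^*})=f_n(k)+o(\theta)$. So~\eqref{eq:factor} implies
$\epsilon_\infty\le dG_\infty+o(\theta)$. For fixed $x'>1$, let
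$\alpha'=x'/\theta$. By the previous case and monotonicity in the order,
eventually
\[
dG_{\alpha'}-o(\theta)\le\epsilon_\alpha\le dG_\infty+o(\theta),\qquad
G_{\alpha'}\le G_\alpha\le G_\infty.
\]
It remains to show that, for each $\delta>0$, some $x'$ satisfies
$G_{\alpha'}\ge G_\infty-\delta\theta$ for all large $n$. Choose $r$ with
$J_\infty(r)=G_\infty-o(\theta)$, and pass to a subsequence on which
$r\theta\to\lambda_0$. As $x'\to\infty$, the limit~\eqref{eq:Jlim} at $x'$ tends
to $\operatorname{ess\,sup}W$. If $\lambda_0>0$, this equals
$\lim G_\infty/\theta$ by Lemma~\ref{l:limit}, as needed. If $\lambda_0=0$,
then $\theta_0=0$, and $G_\infty\le(1+o(1))\theta$ by~\eqref{eq:Gup}. In this
case we use $r=\lceil\delta/\theta\rceil$ instead. For that choice,
\eqref{eq:charlier} at $s=1$ gives $\operatorname{ess\,sup}W\ge1-\delta/2$, so
again a large enough $x'$ suffices. This proves~\eqref{eq:goal}.
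\end{proof}

\end{document}
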